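\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the basis transformation theorem for linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear switched systems whose submodels have been identified separately, each in its own state basis. Bencherki, T\"urkay and Ak\c{c}ay gave an algorithm that corrects the bases. They proved that it recovers the input-output map from noise-free data, under assumptions on the submodels, a minimum dwell time and a rank condition. We prove their theorem in two short paragraphs, by reading the state at each switch from the two segments that meet there. The proof needs no Markov parameters of the switched system, and it does not use stability, controllability or invertibility of the submodels. Under the same model and dwell time assumptions, and with the local models given, the argument also yields an exact test for persistence of excitation and the length of the shortest persistently exciting input.
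\end{abstract}

\section{Introduction}

Hybrid models describe plants in which continuous dynamics are interrupted by discrete events. Their identification is surveyed in \cite{tutorial}. Among the simplest of them are the linear switched systems (LSSs), in which an external signal selects one of finitely many linear submodels at each instant. All submodels act on the same state vector.

A state-space LSS is often identified locally, on the intervals where the switching signal is constant. Each submodel is then obtained in a state basis of its own. This is harmless between switches, but the patched model generally responds incorrectly after a switch. Realization theory explains why: minimal LSSs with the same input-output map differ by a single change of basis, common to all submodels \cite{PBS}.

Bencherki, T\"urkay and Ak\c{c}ay \cite{BTA} compute the missing changes of basis from one input-output record. Their main result, \cite[Theorem~6.1]{BTA}, states that the corrected model has the true input-output map, provided that the assumptions in Section~\ref{sec:problem} and a rank condition hold. We give a short, self-contained proof for the same algorithm under the same hypotheses. It rests on the state-matching idea of Verdult and Verhaegen \cite{VV}.

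\subsection{Organization of the paper}

Section~\ref{sec:problem} states the problem and compares this paper with earlier work. Section~\ref{sec:interp} defines the data matrices and proves the only lemma. The algorithm and the main theorem follow in Section~\ref{sec:alg}, where the proof ends. Section~\ref{sec:pe} is a supplement on persistently exciting (PE) inputs. Section~\ref{sec:example} contains an example, and Section~\ref{sec:concl} the conclusions.

\section{Problem formulation}\label{sec:problem}

The setting is that of \cite{BTA}. The data are generated by
\begin{equation}\label{lss}
x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad
y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k),
\end{equation}
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$ and $\varphi(k)\in\{1,\dots,\sigma\}$. We write $\cP_\nu=(A_\nu,B_\nu,C_\nu,D_\nu)$ for the submodels and $\cP$ for the LSS. The hybrid input $\omega=(\varphi,u)$ and the output $y$ are recorded for $1\le k<N$, and every submodel is active at some instant. The state is not measured.

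Let $k_1<\dots<k_{i^*}$ be the switches of $\varphi$, and put $k_0=1$ and $k_{i^*+1}=N$. Thus $\varphi$ is constant on each segment $[k_i,k_{i+1})$. The length of the shortest segment is denoted by $\delta_*$.

For a quadruple $\mathcal W=(A,B,C,D)$ and a nonsingular matrix $T$, the similar quadruple is written
\[
\mathcal W\cdot T=(T^{-1}AT,\;T^{-1}B,\;CT,\;D).
\]
Then $(\mathcal W\cdot S)\cdot T=\mathcal W\cdot(ST)$. Substitution in the state equations gives the usual rule:
\begin{equation}\label{rule}
\begin{array}{c}
\text{if $x$ is a state trajectory of $\mathcal W$, then $T^{-1}x$ is a state trajectory}\\
\text{of $\mathcal W\cdot T$ with the same input and output.}
\end{array}
\end{equation}

The four assumptions of \cite{BTA} are the following.

\begin{assumption}[Model set]\label{a1}
Each $\cP_\nu$ has McMillan degree $n$, and so is controllable and observable. It is bounded-input/bounded-output stable and has no pole at zero.
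\end{assumption}

\begin{assumption}[Distinguishability]\label{a2}
The numbers $\mathcal M(A_1),\dots,\mathcal M(A_\sigma)$ are distinct, where $\mathcal M(A)$ is the sum of the moduli of the eigenvalues of $A$.
\end{assumption}

\begin{assumption}[Local recovery]\label{a3}
Each segment $[k_i,k_{i+1})$ comes with a local estimate that is similar to $\cP_{\varphi(k_i)}$.
\end{assumption}

\begin{assumption}[Minimum dwell time]\label{a4}
$\delta_*\ge n$.
\end{assumption}

Similarity preserves eigenvalues. Hence, by Assumptions~\ref{a2} and~\ref{a3}, two local estimates have the same value of $\mathcal M$ exactly when they belong to the same submodel. Cluster the estimates by this value, label the clusters by $\varphi$, and keep any one estimate from each. This gives local models
\begin{equation}\label{local}
\hat\cP_\nu=(\hat A_\nu,\hat B_\nu,\hat C_\nu,\hat D_\nu)=\cP_\nu\cdot T_\nu,\qquad 1\le\nu\le\sigma,
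\end{equation}
with unknown nonsingular matrices $T_\nu$.

\begin{problem}[Main problem of \cite{BTA}]\label{prob}
From the record and the local models, find matrices $\check T_\nu$ such that the LSS $\check\cP$ with submodels $\check\cP_\nu=\hat\cP_\nu\cdot\check T_\nu$ has the same input-output map as $\cP$.
\end{problem}

We take this requirement in its strong sense. Every initial state of $\cP$ must have a counterpart for $\check\cP$, with zero corresponding to zero, such that the two responses agree for all hybrid inputs. These inputs may have any length and need not satisfy Assumption~\ref{a4}.

\subsection{Motivation for a shorter proof}

The proof in \cite{BTA} follows the output across a switch. It expands that output in the time-varying Markov parameters $h(k,l)$ of \eqref{lss} and evaluates them case by case, according to the positions of $k$ and $l$ relative to the switch. A backward recursion involving $A_\nu^{-1}$ shows that the starting point of the expansion does not matter. Once the bases are corrected, the state estimate and the expansion are computed again in the new bases.

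These calculations can be avoided by following the state. The vector $x(k_i)$ ends one time-invariant trajectory and begins the next, and each of the two trajectories can be reconstructed separately.

\subsection{Related work}

The idea of matching states at a switch is not ours. Vidal, Chiuso and Soatto \cite{VCS} used a single transition of an autonomous system to relate two bases. Verdult and Verhaegen \cite{VV} used repeated transitions between two submodels to determine the matrix that relates the states before and after a switch. Theirs is the closest earlier idea.

For parameter-varying systems with finitely many operating points, Zhang and Ljung \cite{ZL15,ZL17} showed that the local models alone do not determine the similarity transformations, whereas sufficiently exciting data do. As we recall it, their estimate also rests on continuity of the state. Alkhoury, Petreczky and Merc\`ere \cite{APM} transform trajectories segment by segment to bound the error caused by uncorrected bases. A basis correction from Markov parameters is given in \cite{BTA2}, and a general notion of PE input for LSSs in \cite{PB}.

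Our account of \cite{VCS,VV} follows \cite{BTA}, and we have not compared our arguments with the full texts of \cite{VCS,VV,ZL15,ZL17}. The only earlier proof of \cite[Theorem~6.1]{BTA} known to us is the original one.

\subsection{Contributions}

\begin{enumerate}
\item In \cite[Section~2.3]{BTA}, the method of \cite{VV} is regarded as inapplicable to the input-output setting. We observe that the algorithm of \cite{BTA} is itself a state-matching method, because its residual after a switch is the vector from which the next initial state is estimated.

\item This observation replaces the Markov parameter calculation by Lemma~\ref{lem}. We then show that the algorithm returns the true LSS in the single basis $T_1$. Equality of the responses for arbitrary switching follows without further calculation.

\item As a supplement, under the same assumptions and with the local models given, we characterize the PE inputs and find their minimum length. This corrects the length bound in \cite[Theorem~4.1]{BTA}, on which the main theorem does not depend.
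\end{enumerate}

\section{Interpolation conditions at the switches}\label{sec:interp}

We first define the quantities used by the algorithm. Fix a segment $[k_i,k_{i+1})$ and let $\mu=\varphi(k_i)$. Subtract from the output the forced response of $\hat\cP_\mu$:
\begin{equation}\label{zeta}
\zeta_i(k)=y(k)-\hat D_\mu u(k)-\sum_{l=k_i}^{k-1}\hat C_\mu\hat A_\mu^{k-l-1}\hat B_\mu u(l).
\end{equation}
Stack the first $\delta_*$ residuals, and form the observability matrix of the same length:
\[
Z_i=\begin{bmatrix}\zeta_i(k_i)\\ \vdots\\ \zeta_i(k_i+\delta_*-1)\end{bmatrix},\qquad
\hat\cO_\mu=\begin{bmatrix}\hat C_\mu\\ \vdots\\ \hat C_\mu\hat A_\mu^{\delta_*-1}\end{bmatrix}.
\]
With $\dagger$ denoting the Moore--Penrose inverse, put
\begin{equation}\label{ends}
\hat x_i=\hat\cO_\mu^\dagger Z_i,\qquad
\kappa_i=\hat A_\mu^{k_{i+1}-k_i}\hat x_i+\sum_{l=k_i}^{k_{i+1}-1}\hat A_\mu^{k_{i+1}-l-1}\hat B_\mu u(l).
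\end{equation}
Thus $\kappa_i$ is the state that $\hat\cP_\mu$ reaches at time $k_{i+1}$ when started from $\hat x_i$ at time $k_i$.

These are the vectors $\hat x(k_i)$ and $\kappa_i(k_i)$ of \cite{BTA}. There the state estimate is written $\hat\cO_\mu^\dagger(Y_i-\hat\Gamma_iU_i)$, with stacked outputs $Y_i$, stacked inputs $U_i$ and the block Toeplitz matrix $\hat\Gamma_i$ of $\hat\cP_\mu$. The block rows of $Y_i-\hat\Gamma_iU_i$ are the residuals \eqref{zeta}, so this vector is $Z_i$.

\begin{lemma}\label{lem}
Suppose that the submodels are observable and that \eqref{local} and Assumption~\ref{a4} hold. Then, for $0\le i\le i^*$ and $\mu=\varphi(k_i)$,
\[
\hat x_i=T_\mu^{-1}x(k_i),\qquad \kappa_i=T_\mu^{-1}x(k_{i+1}).
\]
\end{lemma}

\begin{proof}
By \eqref{rule}, the sequence $T_\mu^{-1}x(k)$, $k_i\le k\le k_{i+1}$, is a state trajectory of $\hat\cP_\mu$ with the input and output recorded on $[k_i,k_{i+1})$. The last state is included because $x(k_{i+1})$ is produced by the submodel active at time $k_{i+1}-1$. Removing the forced response leaves the free response, so $Z_i=\hat\cO_\mu T_\mu^{-1}x(k_i)$. Observability and $\delta_*\ge n$ give $\hat\cO_\mu^\dagger\hat\cO_\mu=I_n$. Hence $\hat x_i$ is the first state of this trajectory, and therefore $\kappa_i$ is the last.
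\end{proof}

Let $\cN_{\nu,\mu}=\{1\le i\le i^*:\varphi(k_{i-1})=\nu,\ \varphi(k_i)=\mu\}$ index the switches from $\nu$ to $\mu$. Applied on the two sides of such a switch, the lemma gives the interpolation condition
\begin{equation}\label{match}
T_\mu\hat x_i=x(k_i)=T_\nu\kappa_{i-1},\qquad i\in\cN_{\nu,\mu}.
\end{equation}

\section{Basis transformation algorithm}\label{sec:alg}

Let $\cZ_{\nu,\mu}$ and $\Psi_{\nu,\mu}$ be the matrices with columns $Z_i$ and $\kappa_{i-1}$, respectively, as $i$ runs through $\cN_{\nu,\mu}$. In our notation, the algorithm of \cite{BTA} reads as follows.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1. Basis transformation \cite{BTA}}
\smallskip\hrule\smallskip
\noindent\textbf{Inputs:} the record $(u,\varphi,y)$ and the local estimates.
\begin{enumerate}
\item Cluster the local estimates by $\mathcal M$ and keep one estimate $\hat\cP_\nu$ per cluster.
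\item Whenever $\rank\Psi_{\nu,\mu}=n$, set $\Upsilon(\nu,\mu)=\hat\cO_\mu^\dagger\cZ_{\nu,\mu}\Psi_{\nu,\mu}^\dagger$.
\item Set $\Upsilon(1,1)=I_n$, and obtain $\Upsilon(\mu,1)$ for $2\le\mu\le\sigma$ from the rules
\[
\Upsilon(\mu,\nu)=\Upsilon(\nu,\mu)^{-1},\qquad
\Upsilon(\nu,\rho)=\Upsilon(\mu,\rho)\Upsilon(\nu,\mu).
\]
\item Set $\check\cP_\mu=\hat\cP_\mu\cdot\Upsilon(\mu,1)^{-1}$ for every $\mu$.
\end{enumerate}
\noindent\textbf{Output:} the LSS $\check\cP$.
\smallskip\hrule
\medskip

The next theorem is \cite[Theorem~6.1]{BTA}, without its restriction $n\ge2$.

\begin{theorem}\label{main}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and that $\rank\Psi_{t,t+1}=n$ for $1\le t\le\sigma-1$. Then Algorithm~1 returns $\check\cP_\mu=\cP_\mu\cdot T_1$ for every $\mu$, and it solves Problem~\ref{prob}.
\end{theorem}

\begin{proof}
Step~1 yields \eqref{local}. The columns of $\hat\cO_\mu^\dagger\cZ_{\nu,\mu}$ are the vectors $\hat x_i$, $i\in\cN_{\nu,\mu}$, so \eqref{match} says that
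\[
\hat\cO_\mu^\dagger\cZ_{\nu,\mu}=T_\mu^{-1}T_\nu\Psi_{\nu,\mu}.
\]
If $\rank\Psi_{\nu,\mu}=n$, then $\Psi_{\nu,\mu}\Psi_{\nu,\mu}^\dagger=I_n$, and Step~2 returns $\Upsilon(\nu,\mu)=T_\mu^{-1}T_\nu$. Both rules of Step~3 preserve this formula, and the pairs $(t,t+1)$ link every $\mu$ to $1$. Step~3 therefore returns $\Upsilon(\mu,1)=T_1^{-1}T_\mu$, whichever chain it follows. Step~4 returns
\[
\check\cP_\mu=(\cP_\mu\cdot T_\mu)\cdot(T_\mu^{-1}T_1)=\cP_\mu\cdot T_1.
\]
Now let $x$ be the state trajectory of $\cP$ for any initial state and any hybrid input. Apply \eqref{rule} with $T=T_1$ at each time step. Then $T_1^{-1}x$ is a state trajectory of $\check\cP$ with the same hybrid input and the same output.
\end{proof}

Of Assumption~\ref{a1}, the proof uses only observability. The pairs $(t,t+1)$ may be replaced by any pairs of rank $n$ that form a connected undirected graph on $\{1,\dots,\sigma\}$. This covers the spanning trees of \cite[Section~5]{BTA}. The counterpart of the initial state of the record is also available from the data, since $T_1^{-1}x(k_0)=\Upsilon(\varphi(k_0),1)\hat x_0$.

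\section{PE hybrid inputs}\label{sec:pe}

The rank condition in Theorem~\ref{main} is sufficient. We now use \eqref{match} to find the exact condition. In this section the LSS, its initial state and the local models \eqref{local} are fixed, and the local models are regarded as known.

Call $S=[S_1\ \cdots\ S_\sigma]$, with nonsingular $n\times n$ blocks, \emph{admissible} if the LSS with submodels $\hat\cP_\nu\cdot S_\nu^{-1}$ reproduces the record from some initial state. The matrix $T=[T_1\ \cdots\ T_\sigma]$ is admissible. Definition~4.1 of \cite{BTA} asks that the data determine it up to one change of basis.

\begin{definition}
The hybrid input $\omega$ is PE if every admissible $S$ equals $GT$ for some $n\times n$ matrix $G$.
\end{definition}

Let $e_1,\dots,e_\sigma$ be the unit vectors of $\mathbb R^\sigma$. Define the data matrix $L\in\mathbb R^{\sigma n\times i^*}$ whose $i$th column is
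\[
e_\mu\otimes\hat x_i-e_\nu\otimes\kappa_{i-1},\qquad i\in\cN_{\nu,\mu}.
\]

\begin{theorem}\label{pe}
Suppose that \eqref{local} and Assumptions~\ref{a1} and~\ref{a4} hold. Then $\omega$ is PE if and only if $\rank L=(\sigma-1)n$.
\end{theorem}

\begin{proof}
We first show that a matrix $S$ with nonsingular blocks is admissible if and only if $SL=0$. The vectors $\hat x_i$ and $\kappa_i$ depend only on the record and the local models. If $S$ is admissible, then \eqref{match} holds for the corresponding LSS with $S$ in place of $T$, and so $SL=0$. Conversely, on segment $i$ the model $\hat\cP_\mu$, $\mu=\varphi(k_i)$, has a trajectory from $\hat x_i$ to $\kappa_i$ that reproduces the data. Multiplying it by $S_\mu$ gives a trajectory of $\hat\cP_\mu\cdot S_\mu^{-1}$. If $SL=0$, these pieces agree at the switches and join into one trajectory.

In particular, the $n$ independent rows of $T$ lie in the left kernel of $L$. They span it exactly when $\rank L=(\sigma-1)n$, and then every admissible $S$ has the form $GT$. Otherwise, choose a row $w$ outside the row space of $T$ with $wL=0$, and add $\varepsilon w$ to the first row of $T$. For small $\varepsilon\ne0$ the blocks remain nonsingular. The resulting matrix is admissible and is not of the form $GT$.
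\end{proof}

Sufficient excitation conditions were given earlier in \cite{VV,ZL15,ZL17}, and we claim no priority for the sufficiency half of this test. The necessity half gives a sharp length bound.

\begin{theorem}\label{length}
Suppose that $\sigma\ge2$ and that \eqref{local} and Assumption~\ref{a1} hold. Every PE input satisfying Assumption~\ref{a4} has at least $(\sigma-1)n$ switches and at least $(\sigma-1)n^2+n$ samples. Some PE input satisfying Assumption~\ref{a4} attains both bounds.
\end{theorem}

\begin{proof}
The matrix $L$ has $i^*$ columns, so Theorem~\ref{pe} gives $i^*\ge(\sigma-1)n$. Each of the $i^*+1$ segments contains at least $n$ samples. This proves the bounds.

For equality, let $\varphi$ sweep back and forth through $1,2,\dots,\sigma$, making $n$ sweeps of $\sigma-1$ switches each, with all segments of length $n$. Let $f_1,\dots,f_n$ be a basis of $\mathbb R^n$. Each submodel can move any state to any other in $n$ steps. We may therefore choose $u$ so that $x(k_i)=f_j$ at every switch of the $j$th sweep. By \eqref{match}, the columns of $\operatorname{diag}(T_1,\dots,T_\sigma)L$ are then
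\[
\pm(e_{t+1}-e_t)\otimes f_j,\qquad 1\le t\le\sigma-1,\quad 1\le j\le n.
\]
They are independent, so the input is PE by Theorem~\ref{pe}.
\end{proof}

This count does not include any data needed to identify the local models. Theorem~4.1 of \cite{BTA} asserts that there is a PE input satisfying Assumption~\ref{a4} with $N\le c\sigma n$, where $c$ is independent of $n$ and $\sigma$. Theorem~\ref{length} shows that $c$ must grow with $n$. The construction in \cite{BTA} has length of order $\sigma n\delta_*$, and the factor $\delta_*\ge n$ cannot be absorbed in the constant.

\section{Numerical example}\label{sec:example}

Take $n=\sigma=2$, $D_\nu=0$, $T_1=I_2$ and
\[
A_\nu=\begin{pmatrix}0&1\\2^{-\nu}&0\end{pmatrix},\quad
B_\nu=\begin{pmatrix}0\\1\end{pmatrix},\quad
C_\nu=\begin{pmatrix}1&0\end{pmatrix},\quad
T_2=\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
Starting from $x(1)=0$, the signals $\varphi=(1,1,2,2,1,1,2,2)$ and $u=(8,0,0,2,0,0,0,0)$ produce $y=(0,0,8,0,2,2,1,1)$. Here $\cN_{1,2}=\{1,3\}$, and
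\[
\Psi_{1,2}=\begin{pmatrix}8&1\\0&1\end{pmatrix},\qquad
\hat\cO_2^\dagger\cZ_{1,2}=\begin{pmatrix}8&0\\0&1\end{pmatrix},\qquad
\Upsilon(1,2)=\begin{pmatrix}1&-1\\0&1\end{pmatrix}=T_2^{-1}.
\]
Algorithm~1 thus returns $\check\cP=\cP$.

The first six samples contain only one switch in each direction, so Step~2 cannot be applied to them. Their matrix $L$ nevertheless has the independent columns $(-8,0,8,0)^\top$ and $(2,2,0,-2)^\top$. This shorter input is therefore PE, and it has the minimum length given by Theorem~\ref{length}.

\section{Conclusions}\label{sec:concl}

We proved the basis transformation theorem of \cite{BTA} from the identity \eqref{match}, which expresses the state at a switch in the bases of the two adjacent submodels. For noise-free data and dwell times of at least $n$, observability of the submodels and the rank condition suffice to bring exact local models into one basis. When the submodels are also controllable and the local models are known, the same identity shows that the shortest PE input with such dwell times has $(\sigma-1)n^2+n$ samples. Noisy data and inexact local models were not considered.

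\end{document}
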